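# Switching Cannot Replace Width in Stable Neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A narrow neural ordinary differential equation (NODE) on $\mathbb R^d$ can imitate the flow of an arbitrarily wide one by switching its weights quickly. This note asks whether it can also inherit the stability of the wide NODE, measured by the Lipschitz bound that Grönwall's lemma gives for the flow. For $d\ge2$ it cannot: in the worst case, this bound must grow at least as a power of the width being imitated. For $d\ge3$ we determine how much width is needed. When the Grönwall bound is fixed, NODEs with $p$ ReLU or sigmoid neurons approximate flows of Lipschitz vector fields at the rate $p^{-1/d}$, up to a logarithmic factor. The lower bound allows any number of switches and weights of any size. The upper bound uses no switches.

## 1 Introduction

We study the time-one map of the narrow NODE

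$$\dot x=A(t)\Sigma(W(t)x+b(t)),\tag{1}$$

where $A(t),W(t)\in\mathbb R^{d\times d}$, $b(t)\in\mathbb R^d$, and $\Sigma$ applies an activation function $\sigma$ to each coordinate. We compare it with the wide NODE

$$\dot x=\sum_{i=1}^mA_i\Sigma(W_ix+b_i).\tag{2}$$

In [8], Elamvazhuthi shows that cycling $N$ times through the $m$ summands of (2), each multiplied by $m$, reproduces its flow with error $O(1/N)$. The switched field has the Lipschitz bound $\tilde K=m\operatorname{Lip}(\sigma)\max_i\|A_i\|\|W_i\|$, so Grönwall's lemma bounds its sensitivity to initial conditions by $e^{\tilde K}$. The bound for (2) itself can be far smaller, because the summands can cancel. We ask whether some other choice of weights in (1) preserves this smaller bound and, if not, how much width is needed to preserve it.

Without a stability requirement, narrow NODEs have strong approximation properties [17, 19]. In [2], width and switches are shown to be exchangeable for interpolation: $n$ points can be steered with $p$ neurons and $2\lceil n/p\rceil-1$ switches. In [6], the cost of approximation is measured by the time needed when the weights are bounded. Universality under Lipschitz constraints is proved in [7, 14, 15] for architectures that lift the input to a larger state space. Here the state space remains $\mathbb R^d$, as in [8].

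To describe our result, call the Lipschitz bound supplied by Grönwall's lemma the *Grönwall factor*. It is the continuous analogue of the product of the Lipschitz constants of the layers of a network. Let $E(p,G)$ be the worst-case uniform error in approximating the time-one map of a 1-Lipschitz field by NODEs with $p$ neurons and Grönwall factor at most $G$. Without the constraint on $G$, this error is zero for $p=d$, by [8] and the density of shallow networks. With the constraint, we prove that

$$\frac{c}{G^{C}}\,\frac{p^{-1/d}}{(\log 2p)^3}\le E(p,G)\le Cp^{-1/d}\qquad(d\ge3,\ G\ge e^2).$$

Consequently, some NODEs (2) with bounded Grönwall factor can be stably imitated only with width of order $m$, up to logarithms. For $d=2$ we prove a polynomial lower bound whose exponent does not match the upper bound. Lower bounds from parameter counting, such as those discussed in [18], do not apply because the number of parameters is unlimited. We know of no earlier rate in the width that is uniform in both the number of switches and the size of the weights.

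The idea of the proof is as follows. In suitable moving coordinates, the flow never increases distances. Contraction cannot be undone, so a flow that ends near a bi-Lipschitz map has bounded total speed, however large its weights are. Such a flow can be reconstructed from randomly sampled, coarsely described snapshots of its velocity field. There are too few such descriptions to account for all Lipschitz targets.

The sampling is Maurey's empirical method [16], used at several scales as in entropy estimates for convex hulls [5]. Maurey sampling in time is used in [9] to obtain upper bounds on the number of switches.

## 2 Analysis

We work with the two activation functions singled out in [8].

**Assumption 1.** *The dimension satisfies $d\ge2$, and $\sigma(s)=\max\{s,0\}$ or $\sigma(s)=1/(1+e^{-s})$.*

Throughout, $|\cdot|$ is the Euclidean norm, $B_R(x)$ is the closed ball, and $B_R=B_R(0)$. Positive constants $c,C$ depend only on $d$ and may change from line to line.

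For $p\ge1$, let $\mathcal F_p$ consist of the fields

$$v(x)=\sum_{k=1}^pa_k\sigma(w_k\cdot x+b_k)+Mx+a_0,$$

with $a_k,w_k\in\mathbb R^d$, $b_k\in\mathbb R$ and $M\in\mathbb R^{d\times d}$. A *NODE of width $p$* is an equation $\dot x=v_t(x)$, $0\le t\le1$, with $v_t\in\mathcal F_p$. Its weights are bounded measurable functions of time, and no estimate will depend on their bound. Thus (1) has width $d$ and (2) has width $md$. Allowing the affine term only strengthens our lower bounds.

If $\Phi_t$ is the flow, set

$$\mu(t)=\sup_{x\ne y\in\Phi_t(B_1)}\frac{\langle v_t(x)-v_t(y),x-y\rangle}{|x-y|^2}.$$

The *Grönwall factor* is $\exp\int_0^1\mu(t)\,dt$. It bounds the Lipschitz constant of $\Phi_1$ on $B_1$, and it is at most $\exp\int_0^1\operatorname{Lip}(v_t)\,dt$.

Let $\mathcal V$ be the set of 1-Lipschitz fields $V:\mathbb R^d\to\mathbb R^d$ vanishing outside $B_1$, and let $\Psi_V$ be the time-one map of $V$. For $G\ge1$, define

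$$E(p,G)=\sup_{V\in\mathcal V}\ \inf_\Phi\ \sup_{x\in B_1}|\Phi_1(x)-\Psi_V(x)|,$$

where the infimum is over NODEs of width $p$ with Grönwall factor at most $G$.

A field $f$ is *dissipative* on a set if $\langle f(x)-f(y),x-y\rangle\le0$ there. Let $\mathcal D_p$ consist of the fields in $\mathcal F_p$ that are dissipative on $B_4$ and satisfy $|f|\le1$ on $B_4$. For functions, $\|\cdot\|$ denotes the norm of $L^2(B_3;\mathbb R^d)$. We write $\operatorname{osc}(f,y,r)$ for the diameter of $f(B_r(y))$.

We begin by removing the dependence on the size of the weights.

**Lemma 2.** *Let $G\ge1$, $\rho=1/(20G)$ and $0<r=20\varepsilon\le1/8$. There is a positive integer $S\le CG^C$, depending only on $d$ and $G$, with the following property. Suppose that a NODE of width $p$ has Grönwall factor at most $G$, and that $|\Phi_1-\Psi_V|\le\varepsilon$ on $B_1$ for some $V\in\mathcal V$. Then there is a measurable family $f_t\in\mathcal D_p$, $0\le t\le S$, whose flow $X_t$ maps $B_1$ into itself and satisfies*

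$$|X_S(x)|=20\,|\Phi_1(\rho x)-\Phi_1(0)|,\tag{3}$$

$$|x-y|\le3G\,|X_t(x)-X_t(y)|+6Gr\tag{4}$$

*for all $x,y\in B_1$ and $t\in[0,S]$.*

*Proof.* Add a nonnegative constant to $\mu$ so that $\int_0^1\mu=\log G$. Put

$$\lambda(t)=\rho^{-1}e^{-\int_0^t\mu},\qquad Y_t(x)=\lambda(t)\big(\Phi_t(\rho x)-\Phi_t(0)\big),\qquad U=B_{20G}.$$

Then $\lambda(1)=20$, and $Y_t$ is the flow of

$$g_t(y)=\lambda\big[v_t(\Phi_t(0)+y/\lambda)-v_t(\Phi_t(0))\big]-\mu y.$$

This field belongs to $\mathcal F_p$, vanishes at $0$, and is dissipative on $Y_t(U)$. Distances between trajectories starting in $U$ are therefore nonincreasing. Since $|\Psi_V(x)-\Psi_V(y)|\ge|x-y|/3$, we get

$$|x-y|\ge|Y_t(x)-Y_t(y)|\ge|Y_1(x)-Y_1(y)|\ge\frac{|x-y|}{3G}-2r\qquad(x,y\in U).\tag{5}$$

In particular, $|Y_t|>5$ on $\partial U$. The connected set $Y_t^{-1}(B_5)$ contains $0$ and misses $\partial U$, so $B_5\subset Y_t(U)$.

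Fix a $1/(2d)$-net $\{x_i\}\subset U$ that contains $0$ and has at most $CG^d$ points. Write $y_i=Y_t(x_i)$. By (5), every point of $B_5$ is within $1/(2d)$ of some $y_i$. Define

$$D(t)=\sum_{i,j}-\langle g_t(y_i)-g_t(y_j),y_i-y_j\rangle=-\frac12\frac d{dt}\sum_{i,j}|y_i-y_j|^2.$$

Every summand of $D$ is nonnegative, and $\int_0^1D\le CG^{2d+2}$. Using the pairs $(y_i,y_j)$, $(y_i,0)$ and $(y_j,0)$, we obtain

$$|\langle g_t(y_i),y_j\rangle+\langle g_t(y_j),y_i\rangle|\le2D(t).\tag{6}$$

For each standard basis vector, select the first $y_i$ within $1/(2d)$ of it. Relabel these points $y_1,\dots,y_d$. The matrix with these columns is within $1/2$ of the identity in operator norm. Define a matrix $L$ by $Ly_i=g_t(y_i)$ for $i\le d$. By (6), the operator norm of $L+L^T$ is at most $CD$. Set

$$\Omega_t=(L-L^T)/2,\qquad \hat g_t(y)=g_t(y)-\Omega_ty.$$

The field $\hat g_t$ is still dissipative on $Y_t(U)$ and satisfies (6), and $|\hat g_t(y_i)|\le CD$ for $i\le d$. Applying (6) with $i\le d$ now gives $|\hat g_t(y_j)|\le CD$ whenever $y_j\in B_6$.

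For $y\in B_4$ with $\hat g_t(y)\neq0$, choose $y_j$ within $1/(2d)$ of $y-\hat g_t(y)/|\hat g_t(y)|$. Dissipativity gives

$$\tfrac12|\hat g_t(y)|\le\langle\hat g_t(y),y-y_j\rangle\le\langle\hat g_t(y_j),y-y_j\rangle\le CD.$$

The skew-symmetric matrix $\Omega_t$ is bounded and measurable in $t$. Let the rotations $R_t$ solve $\dot R_t=\Omega_tR_t$, $R_0=I$. Then $R_t^TY_t$ is the flow of $R_t^T\hat g_t(R_t\,\cdot)$. In the new time $\int_0^t(1+CD)$, with $C$ large enough, this field lies in $\mathcal D_p$ and the total time is at most $CG^{2d+2}$. Append the zero field to reach a fixed integer $S$. Equation (3) follows from the definition of $Y_1$, and (4) follows from (5). ∎

Fields in $\mathcal D_p$ can have arbitrarily large Lipschitz constants. The next bound serves as a substitute. It uses Minty's parametrization of monotone graphs [13]; see [1] for related estimates.

**Lemma 3.** *If $f\in\mathcal D_p$ and $0<r\le1$, then $\int_{B_3}\operatorname{osc}(f,y,r)\,dy\le Cr$.*

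*Proof.* The map $a(x)=x-f(x)$ sends $B_4$ into $B_5$, and

$$|a(x)-a(y)|^2\ge|x-y|^2+|f(x)-f(y)|^2.$$

Choose at most $Cr^{-d}$ points $x_i\in B_4$ whose images form an $r$-net of $a(B_4)$. The connected set $f(B_r(y))$ is covered by the balls $B_r(f(x_i))$ with $|x_i-y|\le2r$. Hence

$$\operatorname{osc}(f,y,r)\le2r\,\#\{i:|x_i-y|\le2r\}.$$

Integrating in $y$ proves the claim. ∎

We next cover $\mathcal D_p$, using dissipativity at coarse scales and the width at fine scales.

**Proposition 4.** *For $0<\eta\le1$, there is a finite set $\mathcal N(\eta)\subset\mathcal D_p$ with*

$$\log\#\mathcal N(\eta)\le C\min\{\eta^{-d},p\}\log(2p/\eta)$$

*such that each $f\in\mathcal D_p$ satisfies $\|f-g\|^2\le C\eta^2\log(2/\eta)$ for some $g\in\mathcal N(\eta)$.*

*Proof.* We give two partitions of $\mathcal D_p$ into classes of the required diameter. It then suffices to take representatives from the partition with fewer classes.

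*First partition.* By dissipativity, $T_f(x-f(x))=x+f(x)$, $x\in B_4$, defines a 1-Lipschitz map. Kirszbraun's theorem, followed by projection onto $B_5$, extends it to a 1-Lipschitz map $T_f:B_5\to B_5$. Fix an $\eta$-net of $B_5$ with at most $C\eta^{-d}$ points. Rounding the values of $T_f$ on this net gives at most $\exp(C\eta^{-d}\log(2/\eta))$ classes, in each of which $|T_f-T_g|\le\eta^2$ on the net.

Let $f,g$ lie in one class. For $a,a'\in B_5$, take a net point $z$ within $\eta$ of their midpoint. The parallelogram identity gives

$$|T_f(a)-T_g(a')|\le|a-z|+|z-a'|+\eta^2\le\sqrt{|a-a'|^2+4\eta^2}+\eta^2.$$

Squaring and substituting $a=x-f(x)$, $a'=y-g(y)$ yields

$$\langle f(x)-g(y),x-y\rangle\le\kappa:=C\eta^2\qquad(x,y\in B_4).$$

Thus, for a unit vector $\omega$, $x\in B_3$ and $0<s\le1$,

$$\langle f(x)-g(x),\omega\rangle\le\kappa/s+\langle g(x-s\omega)-g(x),\omega\rangle.$$

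The last term is nonnegative. Its integral over $B_3$ is at most $Cs$, since $|g|\le1$ and the symmetric difference of $B_3$ and $B_3-s\omega$ has volume at most $Cs$. For $\lambda\ge2\kappa$, take $s=2\kappa/\lambda$. Markov's inequality gives

$$\operatorname{vol}\{x\in B_3:\langle f(x)-g(x),\omega\rangle>\lambda\}\le C\kappa/\lambda^2.$$

Integrate against $2\lambda\,d\lambda$ over $[0,2]$, using the trivial volume bound for $\lambda<2\kappa$. Summing over the signed coordinate vectors $\omega$ gives $\|f-g\|^2\le C\eta^2\log(2/\eta)$.

*Second partition.* Let $n=\lceil\sqrt d\,\eta^{-2}\rceil$. Classify $f=(f^1,\dots,f^d)$ by the signs of

$$f^i(x)-j/n,\qquad x\in n^{-1}\mathbb Z^d\cap B_4,\quad 1\le i\le d,\quad j\in\mathbb Z,\ |j|\le n.\tag{7}$$

Two fields in one class differ by at most $\eta^2$ on this grid. For $y\in B_3$, it follows that

$$|f(y)-g(y)|\le\eta^2+\operatorname{osc}(f,y,\eta^2)+\operatorname{osc}(g,y,\eta^2).$$

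Since $|f-g|\le2$, Lemma 3 gives $\|f-g\|^2\le C\eta^2$.

To count the classes, we use Warren's bound [20, 10]: $s$ real polynomials of degree at most $\Delta\ge1$ in $k$ variables realize at most $(8e\Delta s)^k$ sign vectors in $\{-,0,+\}^s$. Here $s\le Cn^{d+1}$ and $k\le Cp$.

For ReLU, the same bound shows that each neuron has at most $(Cn^d)^{d+1}$ possible sets of active grid points. Once these sets are fixed, the quantities (7) are quadratic polynomials in the weights.

For the sigmoid, we follow [4] and use $e^{-b_k}$ and $e^{-w_k^i/n}$ as variables. At a grid point, each $\sigma(w_k\cdot x+b_k)$ is a ratio of positive polynomials of degree at most $Cn$ in these variables. Clearing denominators in (7) gives polynomials of degree at most $Cnp$.

In both cases there are at most $\exp(Cp\log(2np))$ classes. ∎

Time averages of fields in $\mathcal D_p$ can have unlimited width. We show that they still have short random descriptions. Define

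$$\Gamma(\nu)=\begin{cases}p^{1-2/d}/\nu,&d\ge3,\\ (p/\nu)^{2/3}+p,&d=2.\end{cases}$$

**Lemma 5.** *For $p\ge1$ and $0<\nu\le1/2$, there are a countable set $\mathcal Q\subset L^2(B_3;\mathbb R^d)$ and lengths $\ell(q)\ge0$, with $\sum_{q\in\mathcal Q}e^{-\ell(q)}\le1$, such that the following holds. For every average $u=\int_0^1f_s\,ds$ of a measurable family in $\mathcal D_p$, there is a random $q\in\mathcal Q$ with*

$$\|\mathbb Eq-u\|\le C\nu,\qquad\mathbb E\|q-u\|^2\le C\nu,\qquad\mathbb E\ell(q)\le C\,\Gamma(\nu)\log^3(2p/\nu).$$

*Proof.* Put $\Lambda=\log(2p/\nu)$. Let $J$ be the least integer with $2^{-J}\le\nu^2$, so that $J\le C\Lambda$. For $1\le j\le J$, let $\pi_jf$ be the first nearest point to $f$ in a fixed ordering of $\mathcal N(2^{-j})$. Set $\pi_0f=0$. Proposition 4 gives $\|\pi_Jf-f\|\le C\nu$.

Suppose that $d\ge3$. The increments $\Delta_jf=\pi_jf-\pi_{j-1}f$ lie in finite sets $\mathcal A_j$, and

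$$\|\Delta_jf\|^2\le C\Lambda4^{-j},\qquad\log\#\mathcal A_j\le C\Lambda\min\{2^{jd},p\}.$$

Take independent Poisson point processes $\mathcal P_j$ on $[0,1]$ with intensities $n_j=\Lambda^24^{-j}/\nu$. Set

$$q=\sum_{j=1}^J\frac1{n_j}\sum_{s\in\mathcal P_j}\Delta_jf_s.$$

Then $\mathbb Eq=\int_0^1\pi_Jf_s\,ds$ and

$$\mathbb E\|q-\mathbb Eq\|^2=\sum_{j=1}^J\frac1{n_j}\int_0^1\|\Delta_jf_s\|^2ds\le C\nu.$$

This proves the first two estimates.

The function $q$ is determined by a finite word whose letters belong to the disjoint union of the $\mathcal A_j$. Give each letter of $\mathcal A_j$ length $\log(2J\,\#\mathcal A_j)$. Give a word length $\log2$ plus the lengths of its letters. The sum of $e^{-\text{length}}$ over letters is $1/2$, so the sum over words is $1$. Let $\mathcal Q$ consist of the functions represented by words, and let $\ell(q)$ be the least length of a word representing $q$. Then

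$$\mathbb E\ell(q)\le\log2+\frac{C\Lambda^3}\nu\sum_{j\ge1}4^{-j}\min\{2^{jd},p\}\le C\Lambda^3\frac{p^{1-2/d}}\nu.$$

Now suppose that $d=2$, and put $h=(\nu/p)^{1/3}$. Partition $B_3$ by a grid of squares of diameter $h$. Let $P$ be the orthogonal projection onto functions constant on each cell. By Lemma 3, $\|(I-P)f\|^2\le Ch$ for $f\in\mathcal D_p$. Obtain $q_0$ by rounding the coordinates of $Pu$ to multiples of $\nu$. Draw $n=\lceil h/\nu\rceil$ independent uniform times $s_i\in[0,1]$, and set

$$q=q_0+\frac1n\sum_{i=1}^n(I-P)\pi_Jf_{s_i}.$$

The bias is at most $C\nu$, and the variance is at most $C(h+\nu^2)/n\le C\nu$. All such $q$ belong to one finite set $\mathcal Q$ with

$$\log\#\mathcal Q\le C\Lambda(h^{-2}+np)\le C\Lambda\Gamma(\nu).$$

Take $\ell(q)=\log\#\mathcal Q$. ∎

We now insert these descriptions into an Euler scheme.

**Proposition 6.** *Fix $\gamma\in(0,1)$ depending only on $d$. For $p,G,r$ as in Lemma 2, there is a finite set $\mathcal Z$ of continuous maps $B_1\to\mathbb R^d$ with*

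$$\log\#\mathcal Z\le CG^C\,\frac{\Gamma(r)}r\,\log^3(2p/r)$$

*such that every flow $X$ supplied by that lemma satisfies*

$$\operatorname{vol}\{x\in B_1:|Z(x)-X_S(x)|\ge r\}\le\gamma$$

*for some $Z\in\mathcal Z$.*

*Proof.* Let $\theta\in(0,1)$ be chosen below, and put

$$\tau=\lceil1/(\theta r)\rceil^{-1},\qquad K=S/\tau,\qquad\nu=\theta^{d+1}r.$$

Thus $\theta r/2\le\tau\le\theta r$. For $0\le k<K$, let $u_k$ be the average of $f_t$ over $I_k=[k\tau,(k+1)\tau]$. Draw independent random approximations $q_k$ of $u_k$ from Lemma 5.

For $g\in L^2(B_3;\mathbb R^d)$, extended by zero, let $\bar g(z)$ be its average over $B_\tau(z)$. Define

$$z_0=x,\qquad z_{k+1}=z_k+\tau\bar q_k(z_k),\qquad Z(x)=z_K.$$

The map $Z$ is determined by the sequence $(q_k)$.

*One step.* Fix $x\in B_1$. Write $x_k=X_{k\tau}(x)$, $\delta_k=z_k-x_k$ and $o_t=\operatorname{osc}(f_t,X_t(x),3r)$. We have $\delta_{k+1}=\delta_k+\alpha_k+\beta_k$, where

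$$\alpha_k=\int_{I_k}\big(\bar f_t(z_k)-f_t(X_t(x))\big)\,dt,\qquad\beta_k=\tau(\bar q_k-\bar u_k)(z_k).$$

Suppose that $|\delta_k|<r$. For $t\in I_k$ and $z\in B_\tau(z_k)$, the vector $z-X_t(x)$ differs from $\delta_k$ by at most $2\tau$. In particular, $z\in B_{3r}(X_t(x))\subset B_2$. Dissipativity therefore gives

$$\langle\delta_k,f_t(z)-f_t(X_t(x))\rangle\le2\tau o_t.$$

Also $|\alpha_k|\le\min\{2\tau,\int_{I_k}o_t\,dt\}$. Hence

$$|\delta_{k+1}|^2-|\delta_k|^2\le8\tau\int_{I_k}o_t\,dt+2\langle\delta_k,\beta_k\rangle+2|\beta_k|^2.\tag{8}$$

Set $g^*(y)=\sup_{z\in B_r(y)}|\bar g(z)|$. Stop the sequence $\delta_k$ at the first index with $|\delta_k|\ge r$, or at $K$ if there is none. Sum (8) over the preceding indices and take expectations. Since $q_k$ is independent of $z_0,\dots,z_k$, we obtain

$$r^2\,\mathbb P(|\delta_K|\ge r)\le8\tau\int_0^So_t\,dt+\sum_{k<K}\Big(2r\tau(\mathbb Eq_k-u_k)^*(x_k)+2\tau^2\,\mathbb E\big[(q_k-u_k)^*(x_k)^2\big]\Big).\tag{9}$$

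*Integration over initial conditions.* By (4), for every $y$ the set $\{x\in B_1:|X_t(x)-y|\le2r\}$ has diameter at most $18Gr$. Thus, for $\varphi\ge0$,

$$\int_{B_1}\int_{B_{2r}(X_t(x))}\varphi(y)\,dy\,dx\le C(Gr)^d\int_{B_3}\varphi.\tag{10}$$

For $y\in B_{2r}(X_t(x))$, we have $o_t\le\operatorname{osc}(f_t,y,5r)$. Jensen's inequality gives $g^*(y)^2\le C\tau^{-d}\int_{B_{2r}(y)}|g|^2$. Combining these facts with (10) and Lemma 3 yields

$$\int_{B_1}o_t\,dx\le CG^dr,\qquad\int_{B_1}g^*(X_t(x))^2dx\le CG^d\theta^{-d}\|g\|^2.$$

Integrate (9), using Cauchy–Schwarz for the term containing $\mathbb Eq_k-u_k$. By Lemma 5,

$$r^2\,\mathbb E\operatorname{vol}\{|Z-X_S|\ge r\}\le CSG^d\big(\tau r+\theta^{-d}(r+\tau)\nu\big)\le CSG^d\theta r^2.$$

Choose $\theta=c\gamma/(SG^d)$ so that the expected volume is at most $\gamma/3$.

*Counting.* The expectation of $\sum_k\ell(q_k)$ is at most $H=CK\Gamma(\nu)\log^3(2p/\nu)$. By Markov's inequality, some outcome has both exceptional volume at most $\gamma$ and total length at most $3H$.

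Let $\mathcal Z$ consist of the maps generated by all sequences in $\mathcal Q^K$ of total length at most $3H$. Since $\sum_q e^{-\ell(q)}\le1$, there are at most $e^{3H}$ such sequences. The stated bound follows from $K\le CG^C/r$ and $\nu\ge cG^{-C}r$. ∎

For the upper bound, we combine known results on simultaneous approximation of a function and its derivative.

**Proposition 7.** *For every $V\in\mathcal V$ and $p\ge1$, there is a NODE of width $p$, with constant weights and no affine term, whose Grönwall factor is at most $e^2$ and which satisfies $|\Phi_1-\Psi_V|\le Cp^{-1/d}$ on $B_1$.*

*Proof.* For bounded $p$, take the zero field. Otherwise, mollify $V$ at a scale $h\le1/2$. The result $V_h$ is 1-Lipschitz, is supported in $B_{3/2}$, and satisfies

$$|V_h-V|\le h,\qquad|D^2V_h|\le C/h,\qquad\|V_h\|_{H^{(d+3)/2}}\le Ch^{-(d+1)/2}.$$

We claim that, for each integer $n\ge1/h$, some network $v$ with at most $Cn^d$ neurons satisfies

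$$n|v-V_h|+|Dv-DV_h|\le C/(nh)\quad\text{almost everywhere on }B_2.\tag{11}$$

For ReLU, [11] shows that a function $g\in H^{(d+3)/2}$ is, on a ball, an integral of normalized neurons against a signed measure of total variation $M\le C\|g\|_{H^{(d+3)/2}}$. By [18, Theorem 2], applied to the positive and negative parts of the measure, one network with $2n^d$ neurons approximates this integral uniformly within $CMn^{-(d+3)/2}$ and its gradient within $CMn^{-(d+1)/2}$. Applying this to each coordinate of $V_h$ proves (11).

For the sigmoid, the simultaneous Jackson theorem [3] gives a polynomial map $P$ of degree at most $n$ for which $n|P-V_h|+|DP-DV_h|$ is bounded on $B_2$ by a constant times the modulus of continuity of $DV_h$ at $1/n$. Thus $P$ satisfies (11). As in [12], choose $b$ at which no derivative of $\sigma$ vanishes. Each monomial $x^\alpha$ is a multiple of $\partial_w^\alpha\sigma(w\cdot x+b)|_{w=0}$. Forward differences on the grid $s\{0,\dots,n\}^d$ then give networks with $(n+1)^d$ neurons that converge to $P$ in $C^1(B_2)$ as $s\to0$. This proves the claim.

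Take $n$ comparable to $p^{1/d}$, so that at most $p$ neurons are used, and take $h=C'/n$ with $C'$ a sufficiently large constant. Then $v$ is 2-Lipschitz on $B_2$, and $|v-V|\le C/n$ there. The flow of $V$ preserves $B_1$. By Grönwall's lemma, the trajectories of $v$ starting in $B_1$ stay within $C/n$ of those of $V$, and hence inside $B_2$. It follows that $\mu\le2$. ∎

We can now prove the main result.

**Theorem 8.** *Under Assumption 1, for all $p\ge1$ and $G\ge1$,*

$$E(p,G)\ge cG^{-C}\begin{cases}p^{-1/d}(\log2p)^{-3},&d\ge3,\\ p^{-2}(\log2p)^{-9},&d=2.\end{cases}$$

*If $G\ge e^2$, then $E(p,G)\le Cp^{-1/d}$, and this upper bound is achieved without switching.*

*Proof.* The upper bound is Proposition 7. For the lower bound, take any $\varepsilon>E(p,G)$ and put

$$\rho=1/(20G),\qquad r=20\varepsilon,\qquad h=40\varepsilon.$$

We may assume $h\le\rho/8$, since otherwise $\varepsilon\ge c/G$. In particular, $r\le1/8$.

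Choose $N\ge c(\rho/h)^d$ disjoint balls $B_h(x_i)$ with $\rho/2\le|x_i|\le3\rho/4$. For $\xi\in\{-1,1\}^N$, define

$$V_\xi(x)=\sum_{i=1}^N\xi_i\,(h-|x-x_i|)_+\,\frac{x_i}{|x_i|}.$$

Then $V_\xi\in\mathcal V$ and $\Psi_{V_\xi}(0)=0$. Along a trajectory starting in $B_{h/2}(x_i)$, the speed $s=h-|x-x_i|$ satisfies $\dot s\ge-s$, so $s\ge h/(2e)$ up to time one. The cosine of the angle between $x$ and $x_i$ remains at least $1/2$. Therefore

$$\xi_i\big(|\Psi_{V_\xi}(x)|-|x|\big)\ge\frac h{4e}>3\varepsilon\qquad(x\in B_{h/2}(x_i)).\tag{12}$$

The balls $\rho^{-1}B_{h/2}(x_i)$ lie in $B_1$. Their total volume is at least a constant $c_0\in(0,1)$ depending only on $d$. Let $\mathcal Z$ be given by Proposition 6 with $\gamma=c_0/20$.

For each $\xi$, choose a NODE of width $p$ and Grönwall factor at most $G$ that approximates $\Psi_{V_\xi}$ within $\varepsilon$. Apply Lemma 2, and take a corresponding $Z\in\mathcal Z$. By (3),

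$$\Big|\tfrac1{20}|Z(y)|-|\Psi_{V_\xi}(\rho y)|\Big|\le3\varepsilon$$

for all $y\in B_1$ outside a set of volume $\gamma$.

Guess $\xi_i$ by taking the majority sign of $|Z(y)|/20-\rho|y|$ on $\rho^{-1}B_{h/2}(x_i)$, breaking ties by a fixed rule. The guesses depend only on $Z$. By (12), a wrong guess requires at least half of that ball to be exceptional, so at most $N/10$ guesses are wrong. Each $Z$ therefore corresponds to at most $\sum_{k\le N/10}\binom Nk\le2^{N/2}$ sign vectors. Hence $\#\mathcal Z\ge2^{N/2}$. With $\Lambda=\log(2p/r)$, this gives

$$c(Gr)^{-d}\le CG^C\Lambda^3\,\Gamma(r)/r.$$

Substituting the definition of $\Gamma$, we obtain

$$r^{-1}\le CG^C\Lambda^3p^{1/d}\quad(d\ge3),\qquad r^{-1}\le CG^C\Lambda^9p^2\quad(d=2).$$

In either case $e^\Lambda\le CG^Cp^3\Lambda^9$, so $\Lambda\le C\log(2pG)\le CG\log2p$. Insert this estimate and let $\varepsilon$ decrease to $E(p,G)$. ∎

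This answers the question about (1) and (2).

**Corollary 9.** *Let Assumption 1 hold.*

*(i) For every sufficiently large $m$, there is a wide NODE (2) with Grönwall factor at most $e^2$ such that every narrow NODE (1) approximating its time-one map within $m^{-1/d}$ on $B_1$ has Grönwall factor greater than $m^c$.*

*(ii) If $d\ge3$, then for every $m\ge1$ and $G\ge1$ there is a wide NODE (2) with Grönwall factor at most $e^2$ such that reaching this accuracy with Grönwall factor at most $G$ requires width at least $cG^{-C}m/(\log2m)^{3d}$.*

*Proof.* Write $C_1m^{-1/d}$ for the error bound in Proposition 7 at width $md$. Suppose that $E(p,G)>(C_1+1)m^{-1/d}$. Choose a field $V$ whose best approximation error exceeds this number, and take the wide NODE supplied by Proposition 7. By the triangle inequality, no NODE of width at most $p$ and Grönwall factor at most $G$ approximates its time-one map within $m^{-1/d}$.

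For (i), Theorem 8 gives the required inequality with $p=d$ and $G=m^c$, if $c$ is small and $m$ is large. For (ii), it does so with $p=\lfloor cG^{-C}m/(\log2m)^{3d}\rfloor$ and suitable constants. If this integer is zero, there is nothing to prove. ∎

The obstruction also applies to contracting targets. The equation $\dot x=-2x+e^{-2t}V(e^{2t}x)$ contracts distances at rate at least one and has time-one map $e^{-2}\Psi_V$. Applying Theorem 8 to $e^{2t}\Phi_t$ shows that NODEs of a fixed width with $\mu\le0$ cannot approximate all these maps arbitrarily well.

The restriction $d\ge2$ is necessary. On $[-2,2]$, a piecewise linear 1-Lipschitz field is the sum of $x=x_+-(-x)_+$, a constant, and nonpositive multiples of ramps $(x-a)_+-(x-b)_+$ with $a<b$. Each summand uses at most two ReLU neurons, and all but the first are dissipative. The switching scheme of [8] then has Grönwall factor at most $e$. Thus $E(2,e)=0$ for ReLU in dimension one.

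Theorem 8 concerns the bound obtained from Grönwall's lemma, which can exceed the actual Lipschitz constant of $\Phi_1$. We have not determined the optimal powers of $G$ and $\log p$, or the optimal power of $p$ when $d=2$.
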